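\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HN}{\mathcal H_N}
\newcommand{\WW}{\mathbb W^{\ve,N}}
\newcommand{\sn}{^{(N)}}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Admissible kernels and almost sure rates in Wschebor's theorem for matrix Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wschebor's theorem and its Hermitian version give the almost sure limit of the empirical moments of a white noise smoothed at a scale $\ve\to0$. For compactly supported square integrable kernels, and for each even order $k$, we find a necessary and sufficient condition for this convergence. For every even $k\ge4$ there is a continuous kernel for which $k$ is the first order that fails. Under the condition, the error in dimension $N$ is $O\big(\sqrt{\ve(1+N^{-1}\log\log(1/\ve))}\big)$ in operator norm, simultaneously for all $N$. We prove matching lower bounds, with exact constants, when $N$ is fixed and when $N$ is proportional to $\log\log(1/\ve)$.
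\end{abstract}

\section{Introduction}

Wschebor \cite{W92} discovered in 1992 that the normal law can be read on the small increments of a single path of a bilateral Brownian motion $W$. Increments may be replaced by other local averages. Let us call \emph{kernel} a real function $\varphi$, supported in some interval $[-a,a]$, with $\|\varphi\|_2=1$, and set
\begin{equation}\label{defW}
W^\ve_\varphi(t)=\ve^{-1/2}\int\varphi\Big(\frac{t-u}{\ve}\Big)dW(u)
=\sqrt\ve\,\frac{d}{dt}\int\varphi(u)W(t-\ve u)\,du .
\end{equation}
The last expression, a derivative in the sense of distributions, defines $W^\ve_\varphi$ for all $\ve$ at once.

\begin{theorem}[\cite{W92}, \cite{AW}, \cite{W06}]\label{old}
Let $\mathcal N$ be a standard normal variable. If the kernel $\varphi$ has bounded variation, then almost surely, for all integers $k\ge1$,
\[
\lim_{\ve\to0}\int_0^1W^\ve_\varphi(t)^k\,dt=\E\,\mathcal N^k .
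\]
\end{theorem}

Donati-Martin and Rouault \cite{DR} carried this law of large numbers (LLN) over to the free Brownian motion and to the $N\times N$ Hermitian Brownian motion. They also found the limit in distribution of the fluctuations, which have size $\sqrt\ve$, and compared the iterated limits $\ve\to0$ and $N\to\infty$. Their free LLN holds for every bounded kernel, and their matrix LLN \cite[Prop.~4.1]{DR} is stated without a regularity assumption.

We ask how far the matrix LLN can be pushed: for which kernels is it true, and at what almost sure rate? Write $\hat h(\xi)=\int e^{-i\xi t}h(t)dt$. For real $h\in L^2(\R)$ and $2\le p<\infty$, set
\begin{equation}\label{defK}
\|h\|_\B^2=\sup_{\lambda\ge2}\frac1{2\pi\log\lambda}\int_{-\lambda}^\lambda|\hat h(\xi)|^2d\xi,
\qquad
K_p(\varphi)=\sup_{\|h\|_\B\le1}\|\varphi*h\|_{L^p[0,1]} .
\end{equation}
The quantity $K_p(\varphi)\in(0,\infty]$ is nondecreasing in $p$. For the moment of even order $k$ we prove the following alternative.
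\begin{itemize}
\item If $K_k(\varphi)=\infty$, then in every dimension this moment is almost surely unbounded on every interval of small scales.
\item If $K_k(\varphi)<\infty$, the LLN holds in operator norm, uniformly in $N$, with an error
\[
O\Big(\sqrt{\ve\big(1+N^{-1}\log\log(1/\ve)\big)}\Big).
\]
For fixed $N$ there is an exact law of the iterated logarithm (LIL). For $N$ proportional to $\log\log(1/\ve)$, the exact upper limit is given by the large deviations of the top eigenvalue of the GUE.
\end{itemize}
So an even moment cannot converge slowly: it obeys the LIL or it is unbounded. The conditions for different $k$ are distinct, even among continuous kernels. They all hold if $\int|\hat\varphi(\xi)|^2\log(2+|\xi|)d\xi<\infty$, hence in the setting of Theorem \ref{old}. For odd $k$ we prove that $K_k(\varphi)<\infty$ is sufficient, and we do not claim that it is necessary.

Among earlier refinements of Wschebor's theorem, the closest to ours in method is that of Marcus and Rosen \cite{MR}. They use Gaussian concentration to prove the convergence of the $L^p$ norms of increments of Gaussian processes. Large deviations are studied in \cite{LR}. The LIL is known for partial sums of functions of one stationary Gaussian sequence, see \cite{APP} and its references. Such results cannot be transferred here by scaling, which gives an identity in law for one $\ve$ at a time. Indeed, the constant in our LIL may differ from the standard deviation in the central limit theorem (Remark \ref{first}).

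The unit ball of $\|\cdot\|_\B$ describes, up to constants, how much the noise can be altered by choosing the scale after seeing the path. In one direction we use the second moment of the likelihood ratio of a random shift, a device from signal detection \cite{IS} and multiplicative chaos \cite{Ka}. In the other we apply Gaussian concentration to one block of frequencies after another. The induction on sections and the doubly exponential blocks are borrowed from Talagrand \cite{T95,T05}.

Sec.~\ref{sec:scal} contains the negative result and the examples. In Sec.~\ref{sec:LLN} we characterize the kernels for the matrix LLN (Theorem \ref{LLN}). The rates are obtained in Sec.~\ref{sec:fluc} (Theorem \ref{LIL}). The Fourier computations are collected in Sec.~\ref{sec:app}.

\section{The scalar case}\label{sec:scal}

Throughout the paper,
\[
\Lambda_n=2^{2^n},\qquad A_0=\{|\xi|<\Lambda_1\},\qquad A_n=\{\Lambda_n\le|\xi|<\Lambda_{n+1}\}\quad(n\ge1).
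\]

\subsection{Failure of the LLN}

\begin{theorem}\label{fail}
Let $p\ge2$ and let $\varphi$ be a kernel with $K_p(\varphi)=\infty$. Almost surely, for every nonempty open interval $I\subset(0,1/2)$,
\[
\sup_{\ve\in I\cap\mathbb Q}\int_0^1|W^\ve_\varphi(t)|^pdt=\infty .
\]
\end{theorem}

\noindent\emph{Proof.} It suffices to treat one interval $I=(\ve_0,\ve_1)$ with $\ve_1\le2\ve_0$. Let $\mu$ be the uniform law on $I\times[0,1]$. For real $h\in L^2(\R)$, set
\[
h^{\ve,b}(t)=\ve^{-1/2}h(t/\ve-b),\qquad
\mathcal Z_h=\int\exp\Big(\int h^{\ve,b}dW-\tfrac12\|h\|_2^2\Big)d\mu(\ve,b).
\]
The next lemma says that this random shift can be almost undetectable, even when $\|h\|_2$ is large.

\begin{lemma}\label{plant}
If $\|h\|_\B\le1/6$, then $\E(\mathcal Z_h-1)^2\le C_I\|h\|_\B^2$.
\end{lemma}

\begin{proof}
We have $\E\mathcal Z_h=1$ and $\E\mathcal Z_h^2=\int e^R\,d\mu^{\otimes2}$, where $R=\langle h^{\ve,b},h^{\ve',b'}\rangle$. Let $h_n$ be the part of $h$ with frequencies in $A_n$, and let $\tilde h_n=h_{n-1}+h_n+h_{n+1}$, with $h_{-1}=0$. Since $\ve/\ve'\in[1/2,2]$, orthogonality gives
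\[
R=\sum_{n\ge0}R_n,\qquad R_n=\langle h_n^{\ve,b},\tilde h_n^{\ve',b'}\rangle .
\]
With $\eta=\|h\|_\B$, both $\|h_n\|_2^2$ and $\|\tilde h_n\|_2^2$ are at most $\eta^2\log\Lambda_{n+2}=4\eta^2\log\Lambda_n$. Hence $\sum_{m\le n}|R_m|\le8\eta^2\log\Lambda_n\le\frac14\log\Lambda_n$, and telescoping yields
\begin{equation}\label{tele}
|e^R-1|\le\sum_n\Lambda_n^{1/4}|R_n| .
\end{equation}
For real $f,g\in L^2$, Plancherel's formula in the variable $b$ gives Calder\'on's identity
\[
\int_0^\infty\!\!\int_\R\langle f^{\ve,b},g\rangle^2\,db\,\frac{d\ve}\ve=\|g\|_2^2\int_0^\infty|\hat f(\xi)|^2\frac{d\xi}\xi .
\]
Taking $f=h_n$ and $g=\tilde h_n^{\ve',b'}$, we get for $n\ge1$
\[
\int R_n^2\,d\mu^{\otimes2}\le C_I\,\eta^4(\log\Lambda_n)^2/\Lambda_n .
\]
For $n=0$ this bound is trivial. By (\ref{tele}) and Cauchy--Schwarz, $\E\mathcal Z_h^2-1\le C_I\eta^2\sum_n\Lambda_n^{-1/4}\log\Lambda_n$.
\end{proof}

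\noindent\underline{End of the proof of Theorem \ref{fail}.}
Fix $y>0$ and let $\Omega_y$ be the event that $\|W^\ve_\varphi\|_{L^p[0,1]}\le y$ for all $\ve\in I\cap\mathbb Q$. The map $\ve\mapsto W_\varphi^\ve$ is continuous into $L^p(\Omega\times[0,1])$. So for each fixed $\ve\in I$, the same inequality holds almost surely on $\Omega_y$. Shifting the noise by $h^{\ve,b}$ adds $(\varphi*h)(\cdot/\ve-b)$ to $W_\varphi^\ve$. By the Cameron--Martin formula,
\begin{equation}\label{CM}
\PP(\Omega_y)\le\E|\mathcal Z_h-1|+\sup_{\ve,b}\PP\Big(\big\|W^\ve_\varphi+(\varphi*h)(\cdot/\ve-b)\big\|_{L^p[0,1]}\le y\Big).
\end{equation}
Since $[-b,1/\ve-b]\supset[0,1]$, the added function has norm at least $\ve_0^{1/p}\|\varphi*h\|_{L^p[0,1]}$. On the other hand $\E\|W^\ve_\varphi\|^p_{L^p[0,1]}=\E|\mathcal N|^p$. As $K_p(\varphi)=\infty$, there is a sequence of functions $h$ along which $\|h\|_\B\to0$ and $\|\varphi*h\|_{L^p[0,1]}\to\infty$. Along it both terms in (\ref{CM}) tend to $0$, so $\PP(\Omega_y)=0$. \qed

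\subsection{The condition on the kernel}

The two statements below are proved in Sec.~\ref{sec:app}. The first one extends (\ref{defK}) to long intervals and to vector values.

\begin{lemma}\label{vector}
Let $L\ge1$ be an integer and $H$ a Euclidean space. Let $h(t)=L^{-1/2}\sum_jc_je^{i\xi_jt}$, with $\xi_j=2\pi j/L$, be an $H$-valued trigonometric polynomial such that $\sum_{|\xi_j|\le\lambda}|c_j|^2\le\log\lambda$ for all $\lambda\ge2$. Then, for $p\ge2$,
\[
\|\varphi*h\|_{L^p([0,L];H)}\le CK_p(\varphi),
\]
where $C$ depends only on $a$.
\end{lemma}

\begin{proposition}\label{kernels}
\begin{enumerate}
\item If $K_2(\varphi)<\infty$, then $m_n=\sup_{|\xi|\ge\Lambda_n}|\hat\varphi(\xi)|$ satisfies $\sum_n2^nm_n^2<\infty$.
\item If the kernel $\varphi$ satisfies $\int|\hat\varphi(\xi)|^2\log(2+|\xi|)d\xi<\infty$, then $K_p(\varphi)<\infty$ for all $p\in[2,\infty)$.
\item For every $p_0\in[2,\infty)$ there is a continuous kernel $\varphi$ such that $K_p(\varphi)<\infty$ if and only if $p\le p_0$.
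\end{enumerate}
\end{proposition}

Part 2 covers the kernels of bounded variation and the H\"older kernels of any exponent.

\section{Matricial case: LLN}\label{sec:LLN}

On the space $\HN$ of Hermitian matrices, $\|x\|$ is the operator norm, $\tr=N^{-1}\Tr$, and $|x|$ is the Euclidean norm given by $|x|^2=N\Tr x^2$. Thus $\|x\|\le N^{-1/2}|x|$. The standard Gaussian vector of $\HN$ is the GUE matrix $M\sn$ of variance $1/N$. The standard bilateral Brownian motion of $\HN$ is the Hermitian Brownian motion $W\sn$ of \cite{DR}. The joint law of the processes $W\sn$, $N\ge1$, is arbitrary. We define $\WW$ by (\ref{defW}) with $W\sn$ in place of $W$.

Let $P$ be a real polynomial of degree $k\ge2$, and set
\[
\Delta^{\ve,N}=\ve^{-1/2}\Big(\int_0^1P(\WW(t))\,dt-\E P(M\sn)\Big).
\]
In this section and the next, constants depend only on $\varphi$ and $P$.

\begin{theorem}\label{LLN}
\begin{enumerate}
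\item Assume $K_k(\varphi)<\infty$. Almost surely there is $\ve_0>0$ such that, for all $\ve<\ve_0$ and all $N$, $\WW$ belongs to $L^k(0,1)$ and
\begin{equation}\label{crude}
\|\Delta^{\ve,N}\|\le C\big(1+N^{-1}\log(1/\ve)\big)^{k/2}.
\end{equation}
In particular $\sup_N\big\|\int_0^1P(\WW(t))dt-\E P(M\sn)\big\|\to0$ almost surely.
\item Assume that $k$ is even and $K_k(\varphi)=\infty$. Almost surely, for all $N$ and all nonempty open intervals $I\subset(0,1/2)$,
\[
\sup_{\ve\in I\cap\mathbb Q}\Big|\tr\int_0^1P(\WW(t))\,dt\Big|=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The matrix $\E P(M\sn)$ is scalar, and its value tends to the integral of $P$ against the semicircle law. So in case 1 the two limits of the diagram in \cite[Sec.~4]{DR} may be taken jointly, in any manner. On the other hand, let $k\ge4$ be even and take $p_0=k-1$ in Proposition \ref{kernels}. We get a continuous kernel for which, in every dimension, the moments of order less than $k$ converge and the moment of order $k$ does not. Therefore \cite[Prop.~4.1]{DR} needs a regularity assumption, such as the bounded variation of Theorem \ref{old}, although the free LLN does not.
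\end{remark}

Part 2 follows from Theorem \ref{fail} applied to the Brownian motion $\sqrt N\,W\sn_{11}$. Indeed $\Tr x^k\ge x_{11}^k$ on $\HN$, and one of $\pm P(y)$ is at least $cy^k-C$ on $\R$, with $c>0$. The rest of the section proves part 1.

\subsection{From one scale to all scales}

For $s>0$ let $B^s(t)=\sqrt s\,W\sn(t/s)$, and let $X^s=\varphi*\dot B^s$, so that $X^s(t)=\mathbb W^{1/s,N}(t/s)$. Each $X^s$ has the law of the stationary process $X=X^1$. The following proposition shows that a very likely property of $X$ holds for all the $X^s$ together, up to a perturbation whose size depends neither on the time horizon nor on $N$.

\begin{proposition}\label{transfer}
Assume $K_k(\varphi)<\infty$. Let $T$ be a large enough integer, let $N\ge1$, and let $\mathcal G$ be a Borel subset of $L^2([0,3T];\HN)$ with $\PP(X\in\mathcal G)\ge1-(TN)^{-35}$. Outside an event of probability at most $C(TN)^{-2}$, every $X^s$, $s\in[T,2T]$, can be written on $(0,3T)$ as
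\begin{equation}\label{Yf}
X^s=Y+f,\qquad Y\in\mathcal G,\qquad\int_0^{3T}\big(|f|^2+|f|^k\big)dt\le C .
\end{equation}
\end{proposition}

\begin{proof}
\underline{Blocks of frequencies.} Put $L=5T$, $Q=(TN)^2$, $Q_n=Q^{2^n}$ for $n\ge0$, and $Q_{-1}=0$. Let $E_n$ be the space of $\HN$-valued trigonometric polynomials of period $L$ with frequencies $Q_{n-1}\le|\xi|<Q_n$. We give it the norm of $L^2([-T,4T];\HN)$, still written $|\cdot|$. Let $g_n(s)\in E_n$ be the corresponding block of the Fourier series of $\dot B^s$ on $[-T,4T]$. Its coefficients $L^{-1/2}\int_{-T}^{4T}e^{-i\xi t}dB^s(t)$ are defined for all $s$ by integration by parts. For fixed $s$, the law of $(g_n(s))_{n\ge0}$ is the product $\gamma$ of the standard Gaussian measures $\gamma_n$ of the $E_n$.

Let $\Theta$ be the $\frac13$-H\"older seminorm of $W\sn$ on $[-1,4]$, for the norm $|\cdot|$. Summing over coordinates gives $\E\Theta^2\le CN^2$, so $\Theta\le NQ$ except with probability $C/Q$. For $|s-s'|\le1$, integration by parts gives
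\[
|g_n(s)-g_n(s')|\le2LQ_n^{3/2}\sup_{[-T,4T]}|B^s-B^{s'}|\le CT^{3/2}Q_n^{3/2}\,\Theta\,|s-s'|^{1/3}.
\]
Hence, for large $T$, we may assume that
\begin{equation}\label{holder}
|g_n(s)-g_n(s')|\le Q_n^4|s-s'|^{1/3}\qquad(n\ge0,\ |s-s'|\le1).
\end{equation}

Under $\gamma$, the series $\sum_n\varphi*w_n$ has independent centered terms with summable second moments. It converges almost surely in $L^2([0,3T];\HN)$, and for $T\ge a$ its sum has the law of $X$. By inner regularity there is a compact set $A\subset\prod_nE_n$, with $\gamma(A)\ge1-Q^{-17}$, on which the series converges to an element of $\mathcal G$.

\smallskip
\noindent\underline{Induction on the blocks.} Let $G_n$ be the set of $(w_0,\dots,w_{n-1})$ above which the section of $A$ has measure at least $2^{-n-1}$. It is compact, and $G_0$ consists of the empty sequence. By Fubini's theorem,
\begin{equation}\label{section}
\gamma_n\{y:(w,y)\in G_{n+1}\}\ge2^{-n-2}\quad(w\in G_n),\qquad\gamma_0(G_1^c)\le2Q^{-17}.
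\end{equation}
Set $t_0=0$, $t_n=9\sqrt{\log Q_n}$ for $n\ge1$, and $\delta_n=1-2^{-n}$. Say that $s$ is $(n,\delta)$-\emph{good} if there is $w\in G_n$ such that $|g_m(s)-w_m|\le t_m+\delta$ for all $m<n$.

We use the Gaussian concentration inequality \cite{Ma}: for a closed set $S\subset E_n$,
\[
\gamma_n\{x:\mathrm{dist}(x,S)>t\}\le e^{-t^2/4}/\gamma_n(S).
\]
Fix $s$ and $n\ge1$, and condition on $g_0(s),\dots,g_{n-1}(s)$. By (\ref{section}),
\[
\PP\big(s\text{ is }(n,\delta_n)\text{-good but not }(n+1,\delta_n)\text{-good}\big)\le2^{n+2}e^{-t_n^2/4}\le2Q_n^{-17}.
\]
For $n=0$, the bound $2Q^{-17}$ holds by the second part of (\ref{section}). Let $S_n\subset[T,2T]$ be a grid of mesh $Q_n^{-15}$, with at most $Q_n^{16}$ points. Except with probability $\sum_n2/Q_n\le4/Q$, none of these events occurs for $n\ge0$ and $s\in S_n$.

We claim that every $s\in[T,2T]$ is then $(n,\delta_n)$-good for every $n$. This is trivial for $n=0$. Assume it for $n$, and given $s$ choose $s'\in S_n$ with $|s-s'|\le Q_n^{-15}$. The point $s'$ is $(n,\delta_n)$-good, hence $(n+1,\delta_n)$-good. By (\ref{holder}),
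\[
|g_m(s)-g_m(s')|\le Q_n^{-1}\le\delta_{n+1}-\delta_n\qquad(m\le n).
\]
So $s$ is $(n+1,\delta_{n+1})$-good, which proves the claim.

\smallskip
\noindent\underline{Conclusion.} Every element of $G_n$ extends to an element of $A$. By compactness, for each $s$ there is $w\in A$ such that $h_n=g_n(s)-w_n$ satisfies $|h_n|\le t_n+1$ for all $n$. If $\lambda\ge2$ and $Q_{n-1}\le\lambda<Q_n$, then
\[
\sum_{m\le n}|h_m|^2\le1+400\log\lambda .
\]
By Lemma \ref{vector}, the partial sums of $\sum_n\varphi*h_n$ are bounded by a constant in $L^2$ and in $L^k$. They converge, as distributions on $(0,3T)$, to $X^s-Y$, where $Y=\sum_n\varphi*w_n\in\mathcal G$. This gives (\ref{Yf}).
\end{proof}

\subsection{Proof of Theorem \ref{LLN}, part 1}\label{sec:proofLLN}

Set $P_0=\E P(M\sn)$ and $P_1(x)=\frac d{dt}\E P(M\sn+tx)\big|_{t=0}$. For later use, we let $F$ be either $P-P_0$ or $P-P_0-P_1$, and we prove (\ref{crude}) for
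\[
Z^{\ve,N}=\ve^{-1/2}\int_0^1F(\WW(t))\,dt=s^{-1/2}\int_0^sF(X^s(t))\,dt,\qquad s=1/\ve .
\]

There is a set of at most $9^{2N}$ unit vectors $v\in\mathbb C^N$ such that $\|x\|\le2\max_v|\langle v,xv\rangle|$ on $\HN$. So for $p\ge N$, an $L^p$ bound valid for each $\langle v,\cdot\,v\rangle$ holds for the operator norm, up to a factor $162$. We call this the \emph{net argument}. It gives in particular
\begin{equation}\label{GUE}
\big(\E\|M\sn\|^p\big)^{1/p}\le C\sqrt{1+p/N}.
\end{equation}
Consequently, for both choices of $F$,
\begin{equation}\label{lip}
\|F(x+y)-F(x)\|\le C\|y\|\,(1+\|x\|+\|y\|)^{k-1}.
\end{equation}
For a unit vector $v$, the function $F^v=\langle v,F(\cdot)v\rangle$ therefore satisfies
\begin{equation}\label{grad}
|\nabla F^v(x)|\le CN^{-1/2}(1+\|x\|)^{k-1}.
\end{equation}

Let $D$ denote the Malliavin derivative. Recall that $\|U-\E U\|_{L^p}\le C\sqrt p\,\big\||DU|\big\|_{L^p}$ for $p\ge2$ \cite{Pis}. For the centered variable $U=\int_u^{u'}F^v(X(t))dt$, Young's inequality gives
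\[
|DU|^2\le\|\varphi\|_1^2\int_u^{u'}|\nabla F^v(X(t))|^2dt .
\]
Take $p=N+\log T$, which is at least $4$ for large $T$. By (\ref{GUE}) and (\ref{grad}), $\|U\|_{L^p}\le C(p/N)^{k/2}\sqrt{u'-u}$. A dyadic decomposition of $[0,2T]$, the net argument and Markov's inequality then show that $Y=X$ satisfies
\begin{equation}\label{G1}
\sup_{0\le u\le2T}\Big\|\int_0^uF(Y(t))\,dt\Big\|\le C(p/N)^{k/2}\sqrt T
\end{equation}
except with probability $e^{-36p}\le(TN)^{-36}$.

The variable $\big(\int_0^{3T}\|X\|^{2k}\big)^{1/2k}$ has mean at most $CT^{1/2k}$. By Young's inequality, it is $CN^{-1/2}$-Lipschitz in the Cameron--Martin directions. So $Y=X$ also satisfies
\begin{equation}\label{G2}
\int_0^{3T}\|Y(t)\|^{2k}dt\le CT
\end{equation}
except with probability $\exp(-cNT^{1/k})$. For large $T$ this is at most $(TN)^{-36}$, for all $N$.

Apply Proposition \ref{transfer} to the set $\mathcal G$ defined by (\ref{G1}) and (\ref{G2}). From (\ref{Yf}), (\ref{lip}), (\ref{G2}) and Cauchy--Schwarz,
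\begin{equation}\label{pert}
\int_0^{2T}\|F(Y+f)-F(Y)\|\,dt\le C\int_0^{2T}\Big(\|f\|(1+\|Y\|)^{k-1}+\|f\|^k\Big)dt\le C\sqrt{T/N}.
\end{equation}
Thus $\|Z^{1/s,N}\|\le C(p/N)^{k/2}$ for all $s\in[T,2T]$, except with probability $C(TN)^{-2}$. These probabilities are summable over $N\ge1$ and over dyadic $T=2^j$. The Borel--Cantelli lemma ends the proof. \qed

\section{Matricial case: almost sure fluctuations}\label{sec:fluc}

\subsection{The law of the iterated logarithm}

Expand the entries of $P(x)$ in Hermite polynomials of the orthonormal coordinates of $x\in\HN$, and let $P_q(x)$ be the part of total degree $q$. Then $P=\sum_{q=0}^kP_q$, with $P_0$ and $P_1$ as above. Let $\Delta_1^{\ve,N}$ be the contribution of $P_1$ to $\Delta^{\ve,N}$. It vanishes if $P$ is even. In general, by (\ref{defW}),
\begin{equation}\label{frozen}
\Delta_1^{\ve,N}=P_1\Big(\int\varphi(u)\big(W\sn(1-\ve u)-W\sn(-\ve u)\big)du\Big),
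\end{equation}
which converges for fixed $N$ as $\ve\to0$.

As in \cite{DR}, set $\rho(t)=\int\varphi(t+u)\varphi(u)du$ and $\sigma_q^2=\int_\R\rho^q$. Write $P=\sum_qc_qU_q$, where the $U_q$ are the Chebyshev polynomials, orthonormal for the semicircle law on $[-2,2]$. Define
\[
\tau_N^2=\sum_{q=2}^k\sigma_q^2\;\E\big[P_q(M\sn)_{11}^2\big],\qquad\sigma_*^2=\sum_{q=2}^kc_q^2\sigma_q^2 .
\]
Both are positive. Indeed, $\sigma_k^2$ is a positive multiple of $(|\hat\varphi|^2)^{*k}(0)$, and the entire function $\hat\varphi$ has isolated zeros. Our main result is the following.

\begin{theorem}\label{LIL}
Let $P$ be a real polynomial of degree $k\ge2$ and let $\varphi$ be a kernel with $K_k(\varphi)<\infty$.
\begin{enumerate}
\item There is a constant $C$ such that, almost surely,
\[
\limsup_{\ve\to0}\ \sup_{N\ge1}\frac{\|\Delta^{\ve,N}\|}{\sqrt{1+N^{-1}\log\log(1/\ve)}}\le C .
\]
\item For fixed $N$, almost surely,
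\[
\limsup_{\ve\to0}\frac{\|\Delta^{\ve,N}\|}{\sqrt{2\log\log(1/\ve)}}=\tau_N .
\]
\item Let $N(\ve)$ be deterministic integers with $N(\ve)^{-1}\log\log(1/\ve)\to\theta\in(0,\infty)$. Then, almost surely,
\[
\limsup_{\ve\to0}\big\|\Delta^{\ve,N(\ve)}-\Delta_1^{\ve,N(\ve)}\big\|=\sigma_*x_\theta,
\]
where $x_\theta>2$ is defined by $\int_2^{x_\theta}\sqrt{y^2-4}\,dy=\theta$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{first}
The first chaos contributes to the limit in distribution, but not to $\tau_N$. Take $N=1$, $\varphi=1_{[-1,0]}$ and $P(x)=x^3$. Then $\Delta^{\ve,1}$ is asymptotically normal with variance $12$, whereas $\tau_1^2=3$.
\end{remark}

\begin{remark}
For even $P$, the free fluctuation of \cite[Prop.~3.2]{DR} at time $1$ is a semicircular variable of norm $2\sigma_*$. In the regime of part 3, the matrix model exceeds this norm by a factor close to $x_\theta/2$ at arbitrarily small scales.
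\end{remark}

\subsection{Reduction to a sequence of scales}

In this subsection $F$ and $Z^{\ve,N}$ are as in Sec.~\ref{sec:proofLLN}, with either choice of $F$. We write $\kappa=\sqrt{1+N^{-1}\log\log T}$.

\begin{proposition}\label{reduce}
Assume $K_k(\varphi)<\infty$. For every $\delta>0$ there is a finite set $\mathcal R\subset[1/2,1]$ such that almost surely, for all large dyadic $T$ and all $N\le\log T$,
\[
\sup_{1/2\le r\le1}\|Z^{r/T,N}\|\le\max_{r\in\mathcal R}\|Z^{r/T,N}\|+\delta\kappa .
\]
\end{proposition}

We need a moment bound which is linear in the chaos kernels. The Hermite component of degree $q$ of $F$ is described by a symmetric $q$-tensor $\mathbf f_q$ on $\HN$, with values in $\HN$. Let $\Phi=(\Phi_q)_{1\le q\le k}$, where $\Phi_q\in L^2(\R^q)$ is symmetric and supported in $[-a-1,a]^q$. With $I_q$ the multiple Wiener integral with respect to $B^T$, set
\[
V_\Phi(t)=\sum_qI_q\big(\Phi_q(t-\cdot)\otimes\mathbf f_q\big),\qquad S(\Phi)=T^{-1/2}\int_0^TV_\Phi(t)\,dt,
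\]
\[
\|\Phi\|=\sum_q\|\Phi_q\|_2,\qquad[\Phi]=\sum_q\Big\|\int_0^1\Phi_q(t-\cdot)\,dt\Big\|_2\le\|\Phi\| .
\]
For $\|\psi\|_2\le1$ let $\Phi(\psi)=(\psi^{\otimes q})_q$. By Mehler's formula,
\begin{equation}\label{mehler}
V_{\Phi(\psi)}=F_\psi(\psi*\dot B^T),\qquad F_\psi(x)=\E F\Big(x+\sqrt{1-\|\psi\|_2^2}\;M\sn\Big).
\end{equation}
By (\ref{GUE}), the functions $F_\psi$ satisfy (\ref{lip}) with a common constant.

\begin{lemma}\label{moment}
For $p\ge\max(4,N)$, the variable $\sup_{0\le u\le2T}\big\|T^{-1/2}\int_0^uV_\Phi\big\|$ has $L^p$ norm at most
\[
C\sqrt{p/N}\,\big([\Phi]+p^kT^{-1/4}\|\Phi\|\big).
\]
\end{lemma}

\begin{proof}
By the net argument we may replace $V_\Phi$ by $V=\langle v,V_\Phi v\rangle$. The Poincar\'e inequality and (\ref{grad}) give $\Var F^v(M\sn)\le C/N$. Hence the variables $Y_i=\int_i^{i+1}V$ satisfy $\E Y_i^2\le C[\Phi]^2/N$. By hypercontractivity,
\begin{equation}\label{maxY}
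\Big\|\max_{0\le i<2T}\int_i^{i+1}|V|\Big\|_{L^p}\le CT^{1/4}p^{k/2}N^{-1/2}\|\Phi\| .
\end{equation}
The $Y_i$ split into a bounded number of families of independent centered variables. To each family we apply Rosenthal's inequality in the form \cite[Th.~4.1]{Pin}
\[
\Big\|\max_n\Big|\sum_{i\le n}Y_i\Big|\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_i\E Y_i^2\Big)^{1/2}+Cp\,\big\|\max_i|Y_i|\big\|_{L^p}.
\]
The integral over $[\lfloor u\rfloor,u]$ is controlled by (\ref{maxY}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{reduce}]
Fix a smooth probability density $\zeta$ supported in $[-1,0]$. For $r\in[1/2,1]$ set
\[
\zeta_n=\Lambda_n\zeta(\Lambda_n\cdot),\quad\varphi_n=\varphi*\zeta_n,\quad\psi^r=r^{-1/2}\psi(\cdot/r),\quad\Phi_n^r=\Phi(\varphi_n^r).
\]
Since $\|\varphi_n'\|_2\le C\Lambda_n$, we have
\begin{equation}\label{deriv}
\|\partial_r\Phi_n^r\|\le C\Lambda_n .
\end{equation}

\noindent\underline{Variance bounds.} Let $G(\xi)=\sum_{q=1}^k\big((1+(\cdot)^2)^{-1}*(|\hat\varphi|^2)^{*(q-1)}\big)(\xi)$. This function is integrable. If $|\hat\psi_1|$ and $|\hat\psi_2|$ are bounded by $|\hat\varphi|$, then
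\begin{equation}\label{var}
[\Phi(\psi_1^r)-\Phi(\psi_2^r)]^2\le C\int|\hat\psi_1-\hat\psi_2|^2\,G .
\end{equation}
Indeed, apply Plancherel's formula in $\R^q$ and rescale by $r$. The integration over $t\in[0,1]$ produces a weight at most $C(1+(\xi_1+\dots+\xi_q)^2)^{-1}$. It remains to telescope the difference of the two products.

Let $d_n=\sup_r[\Phi_{n+1}^r-\Phi_n^r]$ and $\omega_n(\xi)=|\hat\zeta(\xi/\Lambda_{n+1})-\hat\zeta(\xi/\Lambda_n)|$. We have $\omega_n(\xi)\le\min(2,|\xi|/\Lambda_n)$ and $\sum_n\omega_n\le\|(\hat\zeta)'\|_1$. Splitting at $|\xi|=\Lambda_{n-1}$ in (\ref{var}), we get for $n\ge1$
\[
d_n^2\le C\big(\Lambda_{n-1}^{-1}+m_{n-1}^2\big)\int\omega_nG,\qquad
[\Phi(\varphi)-\Phi(\varphi_n)]^2\le C\big(\Lambda_{n-1}^{-1}+m_{n-1}^2\big).
\]
Proposition \ref{kernels} and Cauchy--Schwarz now give
\begin{equation}\label{sum}
\sum_n2^{n/2}d_n<\infty,\qquad[\Phi(\varphi)-\Phi(\varphi_n)]\le C2^{-n/2}.
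\end{equation}

\noindent\underline{High frequencies.} Let $\nu$ be the integer with $\log T\le2^\nu<2\log T$. We take the pathwise version of $S(\Phi_\nu^r)$ given by (\ref{mehler}), which is smooth in $r$. With $s=T/r$, a change of time gives
\begin{equation}\label{top0}
\sqrt r\,Z^{r/T,N}-S(\Phi_\nu^r)=\frac{\sqrt T}s\int_0^s\big(F(X^s)-F_{\varphi_\nu}(\zeta_\nu*X^s)\big)dt .
\end{equation}
Let $\mathcal G$ be the set of $Y$ which satisfy (\ref{G2}) and
\[
\sup_{0\le u\le2T}\Big\|\int_0^u\big(F(Y)-F_{\varphi_\nu}(\zeta_\nu*Y)\big)dt\Big\|\le C\sqrt{T/N}.
\]
Apply Lemma \ref{moment} with $p=\log T$, and use (\ref{sum}) and Markov's inequality. If $C$ is large enough, $X$ violates the last inequality with probability at most $T^{-80}$. So Proposition \ref{transfer} applies to $\mathcal G$. Convolution with $\zeta_\nu$ contracts the $L^q$ norms, so (\ref{pert}) holds also for $F_{\varphi_\nu}$, $\zeta_\nu*Y$ and $\zeta_\nu*f$. By (\ref{top0}) and Borel--Cantelli, almost surely, for large dyadic $T$ and all $N\le\log T$,
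\begin{equation}\label{top}
\sup_r\big\|\sqrt r\,Z^{r/T,N}-S(\Phi_\nu^r)\big\|\le CN^{-1/2}\le\delta\kappa/8 .
\end{equation}

\noindent\underline{Intermediate frequencies.} Now let $p=N+\log\log T$, so that $\kappa=\sqrt{p/N}$. Let $r_n$ be $r$ rounded down to a multiple of $\Lambda_n^{-2}$. By H\"older's inequality,
\[
\sup_r\|S(\Phi_\nu^r)-S(\Phi_\nu^{r_\nu})\|\le\Lambda_\nu^{-3/2}\Big(\int_{1/2}^1\|S(\partial_r\Phi_\nu^r)\|^pdr\Big)^{1/p}.
\]
By Lemma \ref{moment} and (\ref{deriv}), this has $L^p$ norm at most $C\kappa\Lambda_\nu^{-1/2}$.

For $n<\nu$, the difference $\Phi_{n+1}^{r_{n+1}}-\Phi_n^{r_n}$ takes at most $\Lambda_{n+1}^2$ values as $r$ varies. Each has $[\,\cdot\,]\le d_n+C/\Lambda_n$ and $\|\cdot\|\le2k$. We apply Lemma \ref{moment} with the exponent $p+2^n\le C\log T$. For this exponent, the maximum over all values costs a factor at most $16$. Thus $\sup_r\|S(\Phi_{n+1}^{r_{n+1}}-\Phi_n^{r_n})\|$ has $L^p$ norm at most
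\[
C\kappa\,2^{n/2}\big(d_n+\Lambda_n^{-1}+(\log T)^kT^{-1/4}\big).
\]
Sum over $m\le n<\nu$. By (\ref{sum}), we can fix $m$ so that, for large $T$, the variable $\sup_r\|S(\Phi_\nu^r)-S(\Phi_m^{r_m})\|$ has $L^p$ norm at most $e^{-3}\delta\kappa/8$. It exceeds $\delta\kappa/8$ with probability at most $e^{-3p}\le(\log T)^{-3}$. This is summable over $N\le\log T$ and dyadic $T$.

Together with (\ref{top}), we obtain $\|\sqrt r\,Z^{r/T,N}-S(\Phi_m^{r_m})\|\le\delta\kappa/4$ for all $r$, almost surely for large $T$. We use this at $r$ and at $r_m$. Since $1/2\le r_m\le r$, we get $\|Z^{r/T,N}\|\le\|Z^{r_m/T,N}\|+\delta\kappa$. Take for $\mathcal R$ the set of values of $r_m$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{LIL}, part 1.}
Take $F=P-P_0$ and $\ve=r/T$, with $T$ dyadic and $r\in[1/2,1]$. For $N>\log T$ the bound is (\ref{crude}). For $N\le\log T$, Proposition \ref{reduce} with $\delta=1$ leaves finitely many values of $r$. For each of them $\sqrt r\,Z^{r/T,N}=S(\Phi(\varphi^r))$. By Lemma \ref{moment} with $p=N+\log\log T$, its norm exceeds $C\kappa$ with probability at most $(\log T)^{-3}$. We conclude by Borel--Cantelli. \qed

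\subsection{Gaussian approximation at separated scales}

From now on $F=P-P_0-P_1$, so that $Z^{\ve,N}=\Delta^{\ve,N}-\Delta_1^{\ve,N}$. Let $\Gamma_N$ be the centered Gaussian matrix with covariance $\sum_{q=2}^k\sigma_q^2\,\mathrm{Cov}\big(P_q(M\sn)\big)$.

\begin{lemma}\label{gauss}
Let $0<\eta\le1$ and $R\ge1$. Let $\ve_1,\dots,\ve_J$ satisfy $\ve_1\le1/R$ and $\ve_{j+1}\le\ve_j/R$. With $\mathcal E=C\eta^{-2}J^2N^8R^{-1/2}$, we have for all $y$
\[
\PP(\|\Gamma_N\|\le y-\eta)^J-\mathcal E\le\PP\Big(\max_j\|Z^{\ve_j,N}\|\le y\Big)\le\PP(\|\Gamma_N\|\le y+\eta)^J+\mathcal E .
\]
\end{lemma}

\begin{proof}
We use the following bound \cite[Th.~6.1.2 and its proof]{NP}. Let $U=(U_i)$ be a centered vector in a finite sum of Wiener chaoses, and let $\Gamma$ be a centered Gaussian vector with covariance $(C_{ij})$. Let $\mathcal L$ be the Ornstein--Uhlenbeck generator. Then for $g$ of class $C^2$,
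\begin{equation}\label{NP}
|\E g(U)-\E g(\Gamma)|\le\tfrac12\max_{i,j}\|\partial_{ij}g\|_\infty\sum_{i,j}\E\big|C_{ij}-\langle DU_i,-D\mathcal L^{-1}U_j\rangle\big| .
\end{equation}
We apply it to the $JN^2$ orthonormal coordinates of the $Z^{\ve_j,N}$ and to those of $J$ independent copies of $\Gamma_N$.

Let $U$ and $U'$ be two coordinates, at scales $\ve\ge\ve'$. Then $U=\ve^{-1/2}\int_0^1f(\WW(t))dt$, where $f$ is a real polynomial on $\HN$ of degree at most $k$, with $\E f(M\sn)^2\le CN^2$. The variable $-\mathcal L^{-1}U$ has the same form. We have
\[
D_uU=\ve^{-1}\int_0^1\varphi\Big(\frac{t-u}\ve\Big)\nabla f(\WW(t))\,dt .
\]
By hypercontractivity this has $L^4$ norm at most $CN$. It vanishes for $u\notin[-a,1+a]$, and it depends only on the increments of $W\sn$ within distance $2a\ve$ of $u$. The same holds for $U'$. Hence the scalar products in (\ref{NP}) have variance at most $CN^4\ve$. Their mean is $\E UU'$.

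If $\ve'=\ve$, this mean differs from the corresponding covariance of $\Gamma_N$ by $O(N^2\ve)$, because $\int(1-\ve|u|)_+\rho(u)^qdu=\sigma_q^2+O(\ve)$. If $\ve'<\ve$, let $c(t)=\langle\varphi^\ve(\cdot+t),\varphi^{\ve'}\rangle$, where $\varphi^\ve=\ve^{-1/2}\varphi(\cdot/\ve)$. We have $|c|\le1$, and only chaoses of order at least $2$ are present. So, by Young's inequality,
\[
|\E UU'|\le\frac{CN^2}{\sqrt{\ve\ve'}}\int c(t)^2dt\le\frac{CN^2}{\sqrt{\ve\ve'}}\|\varphi^{\ve'}\|_1^2\le CN^2\sqrt{\ve'/\ve}.
\]
Each term of the sum in (\ref{NP}) is therefore at most $CN^2R^{-1/2}$.

Finally take $g(x_1,\dots,x_J)=\prod_jg_0(x_j)$. Here $g_0$ is the indicator of $\{\|x\|\le y\pm\eta/2\}$, convolved in each coordinate with a smooth density supported in $[-\eta/2N,\eta/2N]$. The second derivatives of $g$ are $O(N^2/\eta^2)$, and the two signs give the two inequalities.
\end{proof}

\subsection{The constants, for fixed $N$ and for $N\to\infty$}

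The law of $\Gamma_N$ is invariant under unitary conjugation. So $\langle v,\Gamma_Nv\rangle$ has variance $\tau_N^2$ for every unit vector $v$. For fixed $N$, Gaussian concentration then gives
\begin{equation}\label{tail1}
\log\PP(\|\Gamma_N\|>y)\sim-y^2/2\tau_N^2\qquad(y\to\infty).
\end{equation}

By invariance again, the traceless part of $\Gamma_N$ has the law of $\alpha_N(M\sn-\tr M\sn)$ for some $\alpha_N\ge0$; compare \cite[Th.~5.4]{DR}. The Gaussian variables $\tr M\sn$ and $\tr\Gamma_N$ have variance $O(N^{-2})$, since $\Var\tr P(M\sn)=O(N^{-2})$ by the Poincar\'e inequality.

To identify $\lim\alpha_N$, let $M'$ be an independent copy of $M\sn$ and $0\le t\le1$. By Mehler's formula and asymptotic freeness,
\[
\sum_qt^q\,\E\tr P_q(M\sn)^2=\E\tr\Big[P(M\sn)P\big(tM\sn+\sqrt{1-t^2}M'\big)\Big]\longrightarrow\sum_qt^qc_q^2 .
\]
Hence $\E\tr\Gamma_N^2\to\sigma_*^2$ and $\alpha_N\to\sigma_*$. The top eigenvalue of $M\sn$ satisfies a large deviation principle at speed $N$, with rate $\mathcal I(x)=\int_2^x\sqrt{y^2-4}\,dy$ for $x\ge2$ \cite[Th.~2.6.6]{AGZ}. The traces are negligible at this speed, so
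\begin{equation}\label{tail2}
\lim_{N\to\infty}N^{-1}\log\PP(\|\Gamma_N\|>\sigma_*x)=-\mathcal I(x)\qquad(x>2).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{LIL}, parts 2 and 3.}
By (\ref{frozen}), both parts are statements about $Z^{\ve,N}$. Set $y(\ell)=\tau_N\sqrt{2\ell}$ in part 2 and $y(\ell)=\sigma_*x_\theta$ in part 3. Let $\ell\to\infty$, with $N$ fixed in part 2 and $N\sim\ell/\theta$ in part 3. By (\ref{tail1}) and (\ref{tail2}), for each small $\delta>0$ there are $\eta\in(0,1]$ and $\beta>0$ such that eventually
\begin{equation}\label{tails}
\begin{aligned}
\PP\big(\|\Gamma_N\|>(1+\delta)y(\ell)-\eta\big)&\le e^{-(1+\beta)\ell},\\
\PP\big(\|\Gamma_N\|>(1-\delta)y(\ell)+\eta\big)&\ge e^{-(1-\beta)\ell}.
\end{aligned}
\end{equation}

\noindent\underline{Upper bound.} Let $T$ be dyadic and $\ell=\log\log T$. For $\ve\in[1/2T,1/T]$ the dimension takes $O(\ell)$ values. Fix one of them and fix $r\in\mathcal R$. By (\ref{tails}) and Lemma \ref{gauss} with $J=1$ and $R=T$,
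\[
\PP\big(\|Z^{r/T,N}\|>(1+\delta)y(\ell)\big)\le(\log T)^{-1-\beta}+C\eta^{-2}N^8T^{-1/2}.
\]
The sum over $r$, $N$ and dyadic $T$ is finite. In both parts $\kappa=O(y(\ell))$. So Borel--Cantelli and Proposition \ref{reduce} give the upper bound as $\delta\to0$.

\smallskip
\noindent\underline{Lower bound.} Let $n$ be a large integer, $R=n^6$ and $\ell=\log n$. The scales $\ve_j=R^{-j}$, $n<j\le2n$, satisfy $\log\log(1/\ve_j)\sim\ell$ uniformly in $j$. The dimension takes $O(\ell)$ values on them. So we can select $J$ of these scales, with $cn/\ell\le J\le n$, which share the same dimension $N$. By Lemma \ref{gauss} and (\ref{tails}), the probability that $\|Z^{\ve_j,N}\|\le(1-\delta)y(\ell)$ at all the selected scales is at most
\[
\big(1-n^{-1+\beta}\big)^J+C\eta^{-2}N^8n^{-1},
\]
which tends to $0$. Hence, almost surely, for infinitely many $n$ one of the selected scales has $\|Z^{\ve_j,N}\|>(1-\delta)y(\ell)$. Letting $\delta\to0$ ends the proof. \qed

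\section{Appendix: Fourier computations of Section \ref{sec:scal}}\label{sec:app}

\subsection{Proof of Lemma \ref{vector}}

We may assume $K_p(\varphi)<\infty$. We use Krivine's form of Grothendieck's inequality \cite[Th.~1.f.14]{LT}: a bounded operator $\mathcal T$ between real Banach lattices satisfies
\[
\Big\|\Big(\sum_i|\mathcal Tx_i|^2\Big)^{1/2}\Big\|\le K_G\|\mathcal T\|\,\Big\|\Big(\sum_i|x_i|^2\Big)^{1/2}\Big\|,
\]
where $K_G$ is universal. For real $f$, the real function $\mathrm{Re}\hat f-\mathrm{Im}\hat f$ has the same $L^2$ norm as $\hat f$ on each $[-\lambda,\lambda]$. Through this bijection of the real space $L^2$, the norm $\|\cdot\|_\B$ becomes a lattice norm. Passing to the completion, we get for real $f_1,\dots,f_d\in L^2$
\begin{equation}\label{kriv}
\Big\|\Big(\sum_i|\varphi*f_i|^2\Big)^{1/2}\Big\|^2_{L^p[0,1]}\le K_G^2K_p(\varphi)^2\sup_{\lambda\ge2}\frac1{2\pi\log\lambda}\int_{-\lambda}^\lambda\sum_i|\hat f_i|^2 .
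\end{equation}

Take a real $\chi\in C_c^\infty$ equal to $1$ on $[-a,a+1]$, and set $h_y(t)=\chi(t)h(t+y)$. For fixed $\xi$ let
\[
u(y)=e^{-i\xi y}\hat h_y(\xi)=L^{-1/2}\sum_jc_j\,\hat\chi(\xi-\xi_j)\,e^{i(\xi_j-\xi)y}.
\]
From $|u(m)|^2\le2\int_m^{m+1}(|u|^2+|u'|^2)$ and Parseval's formula,
\[
\sum_{m=0}^{L-1}|\hat h_m(\xi)|^2\le2\sum_j|c_j|^2w(\xi-\xi_j),\qquad w(\xi)=(1+\xi^2)|\hat\chi(\xi)|^2 .
\]
The integral of the right side over $[-\lambda,\lambda]$ is at most $2\int w(\xi)\log(\lambda+|\xi|)d\xi\le C\log\lambda$. For $t\in[0,1]$ we have $\varphi*h_m(t)=\varphi*h(t+m)$. Since $p\ge2$,
\[
\|\varphi*h\|_{L^p([0,L];H)}\le\Big\|\Big(\sum_{m=0}^{L-1}|\varphi*h_m|^2\Big)^{1/2}\Big\|_{L^p[0,1]}.
\]
We conclude by applying (\ref{kriv}) to all the coordinates of all the $h_m$. \qed

\subsection{Proof of Proposition \ref{kernels}}

1) Choose $\lambda_n\in2\pi\mathbb Q\cap[\Lambda_n,\Lambda_{n+1})$ for $0\le n\le n_1$, and let $L$ be a common integer period of the functions $\cos(\lambda_nt)$. Lemma \ref{vector} applies to $\frac12L^{-1/2}\sum_n2^{n/2}\cos(\lambda_nt)$ and gives $\sum_n2^n|\hat\varphi(\lambda_n)|^2\le CK_2(\varphi)^2$. Since $\hat\varphi$ is continuous,
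\[
\sum_n2^nm_n^2\le2\sum_n2^n\sup_{[\Lambda_n,\Lambda_{n+1})}|\hat\varphi|^2<\infty .
\]

\noindent 2) Put $a_n=\sup_{A_n}|\hat\varphi|$ and $b_n=\|\hat\varphi\|_{L^2(A_n)}$. Let $\|h\|_\B\le1$, and let $h_n$ be its part with frequencies in $A_n$. Then
\[
\|\varphi*h_n\|_2\le C2^{n/2}a_n,\qquad\|\varphi*h_n\|_\infty\le C2^{n/2}b_n .
\]
The multipliers $\sum_n\pm1_{A_n}$ are uniformly bounded on $L^p(\R)$, by the Marcinkiewicz theorem \cite[Ch.~IV]{St}. Averaging over signs gives $\|\varphi*h\|_p^2\le C_p\sum_n\|\varphi*h_n\|_p^2$ for $p\ge2$. So, for every kernel,
\begin{equation}\label{LP}
K_p(\varphi)^2\le C_p\sum_n2^na_n^{4/p}\,b_n^{2-4/p}.
\end{equation}
The assumption means that $\sum_n2^nb_n^2<\infty$. With $\chi$ as above, $2\pi\hat\varphi=\hat\varphi*\hat\chi$. Cauchy--Schwarz then gives $a_n\le C(b_{n-1}+b_n+b_{n+1}+\Lambda_n^{-1})$ for $n\ge1$. Hence $\sum_n2^na_n^2<\infty$, and the series in (\ref{LP}) converges.

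\medskip
\noindent 3) Let $e_j=\pm1$ be the Rudin--Shapiro signs \cite{Ru}. They satisfy $|\sum_{0\le j<\ell}e_jz^j|\le5\sqrt\ell$ for $|z|=1$ and all $\ell$. Now let $\chi\in C_c^\infty$ be real with $\sum_{m\in\mathbb Z}\chi(\cdot+m)=1$, so that $\hat\chi(2\pi j)=\delta_{j0}$ for $j\in\mathbb Z$. With $\ell_n=\lceil2^{np_0/2}\rceil$, set
\[
u_n(t)=\ell_n^{-1/2}\sum_{0\le j<\ell_n}e_j\cos\big(2\pi(\Lambda_n+j)t\big),\qquad\varphi=c\,\chi\sum_{n\ge n_0}n^{-2}u_n .
\]
Here $n_0$ is so large that the positive frequencies of $u_n$ lie in $[6\Lambda_n,7\Lambda_n]$ for $n\ge n_0$, and $c>0$ makes $\|\varphi\|_2=1$. Since $|u_n|\le5$, the kernel $\varphi$ is continuous.

If $n$ is large, $\xi\in A_n$ and $m\ne n$, the frequencies of $u_m$ are at distance at least $|\xi|/2$ from $\xi$. By the rapid decay of $\hat\chi$,
\[
\hat\varphi(\xi)=cn^{-2}\widehat{\chi u_n}(\xi)+O(\xi^{-2})\qquad(\xi\in A_n).
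\]
Moreover $\|\widehat{\chi u_n}\|_\infty\le C\ell_n^{-1/2}$ and $\|\chi u_n\|_2\le C$. Thus $a_n\le Cn^{-2}\ell_n^{-1/2}$ and $b_n\le Cn^{-2}$. For $p=p_0$, the terms of (\ref{LP}) are $O(n^{-4})$. So $K_p(\varphi)<\infty$ for $p\le p_0$.

In the other direction, $\hat\varphi(2\pi(\Lambda_n+j))=\frac c2n^{-2}\ell_n^{-1/2}e_j$ for $0\le j<\ell_n$. The signs cancel in the convolution:
\[
\varphi*u_n(t)=\frac{c}{2n^2\ell_n}\sum_{0\le j<\ell_n}\cos\big(2\pi(\Lambda_n+j)t\big).
\]
All these cosines are at least $1/2$ when $0\le t\le1/(12\ell_n)$ and $\Lambda_nt\in[0,1/12]+\mathbb Z$. This set has measure at least $1/(144\ell_n)$. Lemma \ref{vector}, with $L=1$ and $h=2^{n/2}u_n$, gives
\[
K_p(\varphi)\ge c'\,n^{-2}\,2^{n/2}\,\ell_n^{-1/p},
\]
with $c'>0$ independent of $n$. For $p>p_0$ the right side tends to infinity. \qed

\end{document}
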